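# Commuting Nonexpansive Semigroups Have Dense Common Lipschitz Orbits in Spaces of Nontrivial Type, but Not in All Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let finitely many commuting, strongly continuous nonexpansive semigroups act on a closed convex subset of a Banach space of nontrivial Rademacher type. We give a viscosity algorithm, anchored at Cesàro means and averaged over random times, that converges strongly to a point whose orbits under all the semigroups are Lipschitz. Such points are dense. If the space also has the Radon–Nikodým property, the generators have a common dense domain on which they add. This extends Kōmura's differentiability theorem to several parameters. The hypothesis on type is exact: $X$ has nontrivial type if and only if every commuting pair on a closed convex subset of $L^2([0,1];X)$ has a common Lipschitz orbit. In a reflexive space with a uniformly Gâteaux differentiable norm, we construct two commuting semigroups whose generators have dense but disjoint domains.

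*2020 Mathematics Subject Classification.* Primary 47H20, 47H09; Secondary 46B07, 47H05, 47J25.

*Keywords.* Nonexpansive semigroup, viscosity approximation, Cesàro mean, infinitesimal generator, Rademacher type, equilibrium problem.

## 1. Introduction

In what follows, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. A *nonexpansive semigroup* on $C$ is a family of maps $T(h):C\to C$, $h\ge0$, such that

(i) $T(0)=I$ and $T(h+h')=T(h)T(h')$;

(ii) $\|T(h)x-T(h)y\|\le\|x-y\|$ for all $x,y\in C$;

(iii) each orbit $h\mapsto T(h)x$ is continuous.

Its *generator* is $Ax=\lim_{h\downarrow0}(x-T(h)x)/h$, defined on the set $D(A)$ where this limit exists. Its *Lipschitz set* $\mathcal L(T)$ consists of the points with Lipschitz orbits. Since $h\mapsto\|T(h)x-x\|$ is subadditive, $D(A)\subset\mathcal L(T)$. If $X$ has the Radon–Nikodým property, Lipschitz orbits are differentiable almost everywhere, so the two sets have the same closure. See [5] for a recent use of Lipschitz sets.

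A *system* is a finite family $T_1,\dots,T_d$ of nonexpansive semigroups on $C$ with $T_i(h)T_j(h')=T_j(h')T_i(h)$ for all $i,j,h,h'$. For $s\in\mathbb R^d_+$ we write $T(s)=T_1(s_1)\cdots T_d(s_d)$. We put

$$\omega(x,t)=\max_i\sup_{0\le h\le t}\|T_i(h)x-x\|,\qquad \Lambda(x)=\sup_{t>0}\frac{\omega(x,t)}t .$$

The *common Lipschitz set* is

$$\mathcal L=\{x\in C:\Lambda(x)<\infty\}=\bigcap_{i=1}^d\mathcal L(T_i).$$

For linear semigroups, the Cesàro mean $t^{-d}\int_{[0,t]^d}T(s)x\,ds$ belongs to every $D(A_i)$, because $T(s)$ commutes with integration. This is the smoothing argument of Gårding [9]. It is not available for nonlinear maps.

In 1969, Kōmura [13] proved that a single nonexpansive semigroup on a closed convex subset of a Hilbert space has a densely defined generator. The theorem was carried over to finite-dimensional spaces by Crandall and Liggett [8], to uniformly smooth spaces by Baillon [3], and to reflexive spaces with a uniformly Gâteaux differentiable norm by Reich [17]; see also [10]. The method is to pass to the limit in the implicit viscosity scheme

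$$y=\alpha x+(1-\alpha)T(h)y,\qquad h\to0,\quad \alpha/h\to\text{const}>0. \tag{1}$$

This scheme controls one direction of time. It gives no information on whether the domains of two commuting generators meet.

In 2017, Sahebi and Ebrahimi [18] treated a semigroup together with $k$ equilibrium problems in a Hilbert space. Their viscosity algorithm combines the two averages

$$\frac1{s_n}\int_0^{s_n}T(s)y_n\,ds\qquad\text{and}\qquad \frac1k\sum_{i=1}^kR^{(i)}_{r_n}x_n, \tag{2}$$

where $s_n\to\infty$ and $R_r^{(i)}$ is the resolvent of the $i$-th problem. Each of these problems generates a semigroup of its own, and the second average in (2) is formally a step along the mean of their generators. This raises the question of whether that mean is defined anywhere.

We answer the question for commuting semigroups by using Cesàro means over times that tend to zero.

- If $X$ has nontrivial type, then $\mathcal L$ is dense for every system. Moreover, $\inf_y\{\|x-y\|+t\Lambda(y)\}$ is comparable to $\omega(x,t)$, and a nonexpansive map produces a nearly optimal $y$ (Theorem 3.2).
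- If $X$ also has the Radon–Nikodým property, the generators add on a common dense domain (Theorem 4.1). In a Hilbert space, for commuting flows on the same set $C$, the averaged resolvent step in (2) approximates the product flow (Theorem 4.2).
- The density statement in $L^2([0,1];X)$ characterizes nontrivial type of $X$ (Theorem 5.3). For $d=2$ it fails in a space covered by Reich's theorem (Example 5.4).

Thus the density theorems of Kōmura and Baillon extend to several parameters, and that of Reich does not. The positive results include $d=1$, but our concern is $d\ge2$. There we know of no earlier density theorem, even in Hilbert space.

## 2. Preliminaries

The space $X$ has *type* $p\in(1,2]$ if there is a constant $c$ such that

$$\mathbb E\Big\|\sum_j\varepsilon_jx_j\Big\|^p\le c^p\sum_j\|x_j\|^p$$

for all finite families $x_j\in X$, where the $\varepsilon_j$ are independent symmetric signs. It has *nontrivial type* if this holds for some $p>1$. Superreflexive spaces have nontrivial type. If $X$ has type $p$, so does $L^2(\mu;X)$.

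**Lemma 2.1.** ([16]) *If $X$ does not have nontrivial type, then it contains a $(1+\delta)$-isomorphic copy of $\ell^1_D$ for every $D\in\mathbb N$ and $\delta>0$.*

**Lemma 2.2.** ([12, Theorem 1.1]) *If $X$ has type $p$, there is a constant $\kappa$ such that, for every $N$ and every $g:\{-1,1\}^N\to X$,*

$$\mathbb E\|g(\varepsilon)-g(-\varepsilon)\|^p\le\kappa^p\sum_{j=1}^N\mathbb E\|g(\varepsilon)-g(\varepsilon^{(j)})\|^p .$$

*Here $\varepsilon^{(j)}$ is $\varepsilon$ with its $j$-th sign reversed.*

**Lemma 2.3.** *Let $X$, $p$, $\kappa$ be as in Lemma 2.2. Let $\tau_1,\dots,\tau_N$ be independent random points of compact cubes, and let $F$ be a continuous $X$-valued function on the product of the cubes. If changing one variable moves $F$ by at most $c$, then*

$$\mathbb E\|F(\tau)-\mathbb EF(\tau)\|\le\kappa cN^{1/p}.$$

*Proof.* Take independent copies $\tau^{1},\tau^{-1}$ of $\tau$, and put $g(\varepsilon)=F(\tau_1^{\varepsilon_1},\dots,\tau_N^{\varepsilon_N})$. For each fixed $\varepsilon$, the vectors $g(\varepsilon)$ and $g(-\varepsilon)$ are independent copies of $F(\tau)$. Averaging Lemma 2.2 over the two copies gives $\mathbb E\|F(\tau^1)-F(\tau^{-1})\|^p\le\kappa^pNc^p$. Jensen's inequality completes the proof. □

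We order $\mathbb R^d$ coordinatewise. We write $e_i$ for its unit vectors, $\mathbf 1=\sum e_i$, and $|s|=\sum|s_i|$.

**Lemma 2.4.** *For every system and all $x\in C$, $s,s'\in\mathbb R^d_+$, $h\ge0$, $t>0$,*

$$\|T(s)x-T(s')x\|\le\sum_i\|T_i(|s_i-s_i'|)x-x\|,\qquad \|T_i(h)x-x\|\le\Big(1+\frac ht\Big)\omega(x,t).$$

*In particular, $s\mapsto T(s)x$ is continuous, and it is $\Lambda(x)$-Lipschitz when $x\in\mathcal L$. Also $\Lambda(T(s)x)\le\Lambda(x)$.*

*Proof.* For the first inequality, change one coordinate at a time, using commutativity and nonexpansiveness. The second follows from subadditivity. The last assertion follows from $\|T_i(h)T(s)x-T(s)x\|\le\|T_i(h)x-x\|$. □

The next lemma is the usual suspension of a discrete action.

**Lemma 2.5.** *Let $U,V:C\to C$ be commuting nonexpansive maps, and let $\widehat C$ be the set of $C$-valued functions in $L^2([0,1)^2;X)$. Define*

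$$(T_1(h)g)(\{\xi_1+h\},\xi_2)=U^{\lfloor\xi_1+h\rfloor}g(\xi),\qquad (T_2(h)g)(\xi_1,\{\xi_2+h\})=V^{\lfloor\xi_2+h\rfloor}g(\xi),$$

*where braces denote fractional parts. Then $T_1,T_2$ form a system on $\widehat C$, and:*

(1) *$T_1(1)g=U\circ g$ and $T_2(1)g=V\circ g$.*

(2) *For a constant function $x$ and $m\in\mathbb N$,*
$$\omega(x,m)\le\max_{0\le k\le m}\max\{\|U^kx-x\|,\|V^kx-x\|\}.$$

(3) *For $z\in C$, the $T_1$-orbit of $g(\xi)=\xi_1z+(1-\xi_1)Uz$ has Lipschitz constant at most $\|Uz-z\|$. The same holds with $T_2,\xi_2,V$ in place of $T_1,\xi_1,U$.*

*Proof.* The semigroup law follows from $\lfloor\xi+h\rfloor+\lfloor\{\xi+h\}+h'\rfloor=\lfloor\xi+h+h'\rfloor$. Commutativity follows from $UV=VU$. Translations modulo $1$ preserve measure, so the maps are nonexpansive.

For $0<h<1$, the function $T_1(h)g$ is the translate modulo $1$ of $g+\mathbb 1_{\{\xi_1\ge1-h\}}(U\circ g-g)$. It therefore tends to $g$ as $h\to0$, which gives continuity of orbits. The same argument applies to $T_2$. Statements (1) and (2) are immediate.

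For (3), let $0<h<1$, $a=\|Uz-z\|$ and $\xi'=(\{\xi_1+h\},\xi_2)$. If $\xi_1+h<1$, then $\|g(\xi)-g(\xi')\|=ha$. Otherwise,

$$\|Ug(\xi)-g(\xi')\|\le\|g(\xi)-z\|+\|Uz-g(\xi')\|=(1-\xi_1)a+\xi_1'a=ha .$$

Subadditivity extends the bound to all $h$. □

## 3. Viscosity Iterative Algorithm

Cesàro means turn an orbit into a Lipschitz map of $s$, but that map is in general no longer an orbit. We use its values as the anchors of Halpern's iteration [11], and we choose the anchoring times at random. By the semigroup law, each time has little influence on the outcome. Type then forces the outcome to concentrate near its expectation, and the expectation inherits the regularity of the anchors.

**Theorem 3.1.** *Let*

- *$X$ have type $p\in(1,2]$, with $\kappa$ as in Lemma 2.2 and $\gamma=1-1/p$;*
- *$T_1,\dots,T_d$ be a system on $C$;*
- *$N_n\in\mathbb N$ and $\ell_n,r_n>0$;*
- *$\tau_1,\dots,\tau_{N_n}$, at stage $n$, be independent, with $\tau_j$ uniform in $[(j-1)r_n,jr_n]^d$;*
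- *$\{x_n\}$ be generated from $x_1\in C$ by*

$$\begin{cases} v_n(s)=\ell_n^{-d}\displaystyle\int_{[0,\ell_n]^d}T(s+\sigma)x_n\,d\sigma,\\[2mm] y_1=v_n(\tau_1),\\[1mm] y_j=\frac1j\,v_n(\tau_j)+\big(1-\frac1j\big)T(\tau_j-\tau_{j-1})y_{j-1},\quad 2\le j\le N_n,\\[1mm] x_{n+1}=\mathbb E\,T(N_nr_n\mathbf 1-\tau_{N_n})y_{N_n}.\end{cases} \tag{3}$$

*Suppose*

(C1) $\sum_nN_nr_n<\infty$;

(C2) $\sum_nN_n\ell_n/r_n<\infty$;

(C3) $\sum_nN_n^{-\gamma}\ell_n/\ell_{n+1}<\infty$.

*Put $L_n=\omega(x_n,\ell_n)/\ell_n$. Then*

(i) *the rule $x_n\mapsto x_{n+1}$ is a nonexpansive map of $C$ into itself;*

(ii) $\|x_{n+1}-x_n\|\le d(2\ell_n+N_nr_n)L_n$;

(iii) *for all $i$ and $h\ge0$,*
$$\|T_i(h)x_{n+1}-x_{n+1}\|\le L_n\Big[\Big(1+\frac{2dN_n\ell_n}{r_n}\Big)h+4d\kappa N_n^{-\gamma}\ell_n\Big];$$

(iv) *$\sup_nL_n\le QL_1$, where*
$$Q=\exp\sum_n\Big(\frac{2dN_n\ell_n}{r_n}+4d\kappa N_n^{-\gamma}\frac{\ell_n}{\ell_{n+1}}\Big)<\infty .$$

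*Proof.* Fix $n$. Write $x,v,N,\ell,r,L$ for $x_n,v_n,N_n,\ell_n,r_n,L_n$, and put $R=d\ell L=d\,\omega(x,\ell)$.

Call a tuple $\tau$ *admissible for* $b\in\mathbb R^d_+$ if $0\le\tau_1\le\dots\le\tau_N\le b$. For such a tuple, define $y_1,\dots,y_N$ by (3) and set

$$F(\tau;b)=T(b-\tau_N)y_N .$$

This function is continuous, by Lemma 2.4 and nonexpansiveness. The random tuple in (3) is always admissible for $b=Nr\mathbf 1$, and $x_{n+1}=\mathbb EF(\tau;b)$ for this $b$.

We first record two properties of the anchors:

$$\|v(s)-T(s)x\|\le R,\qquad \|v(s+he_i)-v(s)\|\le Lh . \tag{4}$$

The first follows from Lemma 2.4. For the second, use $\int_h^{h+\ell}-\int_0^\ell=\int_\ell^{\ell+h}-\int_0^h$ in the $i$-th variable. This writes $v(s+he_i)-v(s)$ as $h/\ell$ times an average of vectors $T(s'+\ell e_i)x-T(s')x$, each of norm at most $\ell L$.

If $\|y_{j-1}-T(\tau_{j-1})x\|\le R$, then $\|T(\tau_j-\tau_{j-1})y_{j-1}-T(\tau_j)x\|\le R$. Hence (4) and induction give, for every admissible tuple,

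$$\|y_j-T(\tau_j)x\|\le R,\qquad \|F(\tau;b)-T(b)x\|\le R . \tag{5}$$

**(i):** Each operation in (3) is a convex combination, an integral against a probability measure, or an application of some $T(s)$. These operations preserve $C$ and nonexpansive dependence on $x$.

**(ii):** By (5) and Lemma 2.4,

$$\|x_{n+1}-x\|\le R+\|T(Nr\mathbf 1)x-x\|\le d\ell L+d(\ell+Nr)L .$$

**(iii):** Take $b=Nr\mathbf 1$ and put $\tau_{N+1}=b$. We claim that changing one $\tau_j$ within its cube moves $F(\tau;b)$ by at most $4R/N$.

The rest of the computation depends on $\tau_j$ only through $w=T(\tau_{j+1}-\tau_j)y_j$. For $j\ge2$, (4) and (5) give

$$\|y_j-T(\tau_j-\tau_{j-1})y_{j-1}\|=\tfrac1j\|v(\tau_j)-T(\tau_j-\tau_{j-1})y_{j-1}\|\le\frac{2R}j .$$

Applying $T(\tau_{j+1}-\tau_j)$ and the semigroup law, we obtain

$$\|w-T(\tau_{j+1}-\tau_{j-1})y_{j-1}\|\le\frac{2R}j .$$

The point $T(\tau_{j+1}-\tau_{j-1})y_{j-1}$ does not depend on $\tau_j$. So $w$ changes by at most $4R/j$. For $j=1$ the same bound follows from (5). The later steps multiply the change by at most $\prod_{k=j+1}^N(1-1/k)=j/N$, which proves the claim.

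Lemma 2.3 now gives

$$\mathbb E\|F(\tau;b)-x_{n+1}\|\le4\kappa RN^{-\gamma}.$$

Since $T_i(h)F(\tau;b)=F(\tau;b+he_i)$ and $T_i(h)$ is nonexpansive,

$$\|T_i(h)x_{n+1}-\mathbb EF(\tau;b+he_i)\|\le4\kappa RN^{-\gamma}. \tag{6}$$

Let $\tau'=(\tau_1+he_i,\dots,\tau_N+he_i)$. Both $\tau$ and $\tau'$ are admissible for $b+he_i$. The densities of $\tau_j$ and $\tau_j'$ are at $L^1$-distance at most $2h/r$. So the joint densities are at $L^1$-distance at most $2Nh/r$. Subtracting the constant $T(b+he_i)x$ and using (5), we get

$$\|\mathbb EF(\tau;b+he_i)-\mathbb EF(\tau';b+he_i)\|\le\frac{2RNh}r . \tag{7}$$

Finally, $F(\tau';b+he_i)$ and $F(\tau;b)$ are computed with the same time increments. Only their anchors differ, each by at most $Lh$ according to (4). Induction on $j$ gives

$$\|F(\tau';b+he_i)-F(\tau;b)\|\le Lh . \tag{8}$$

Adding (6), (7) and the expectation of (8) proves (iii).

**(iv):** Take the supremum in (iii) over $i$ and $h\le\ell_{n+1}$. This gives

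$$L_{n+1}\le L_n\Big(1+\frac{2dN_n\ell_n}{r_n}+4d\kappa N_n^{-\gamma}\frac{\ell_n}{\ell_{n+1}}\Big).$$

Conditions (C2) and (C3) complete the proof. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\{x_n\}$ converges strongly to a point $\bar x\in\mathcal L$ with $\Lambda(\bar x)\le QL_1$.*

*Consequently, for every system in a space of type $p>1$, the set $\mathcal L$ is dense in $C$. More precisely, there are nonexpansive maps $J_t:C\to\mathcal L$, $t>0$, and a constant $K=K(d,p,\kappa)$ such that, for all $x\in C$,*

$$\tfrac12\,\omega(x,t)\le\inf_{y\in\mathcal L}\{\|x-y\|+t\Lambda(y)\}\le\|x-J_tx\|+t\Lambda(J_tx)\le K\omega(x,t). \tag{9}$$

*Proof.* By (C2), $\ell_n\le r_n$ for large $n$. So (C1) gives $\sum\ell_n<\infty$. By parts (ii) and (iv) of Theorem 3.1,

$$\sum_n\|x_{n+1}-x_n\|\le dQL_1\sum_n(2\ell_n+N_nr_n)<\infty . \tag{10}$$

Hence $x_n\to\bar x\in C$. Lemma 2.4 gives $\|T_i(h)x_n-x_n\|\le QL_1(h+\ell_n)$. Letting $n\to\infty$ yields $\Lambda(\bar x)\le QL_1$.

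Now take

$$N_n=2^n,\qquad \ell_n=16^{1-n}t,\qquad r_n=4^{-n}t .$$

The terms in (C1), (C2) and (C3) are $2^{-n}t$, $16\cdot2^{-n}$ and $16\cdot2^{-\gamma n}$, respectively. So the conditions hold, and $Q$ does not depend on $t$.

Let $J_tx$ be the limit of (3) with $x_1=x$. The map $J_t$ is nonexpansive by Theorem 3.1(i). Since $L_1=\omega(x,t)/t$, the last inequality in (9) follows from (10) and the bound on $\Lambda(\bar x)$. The first follows from $\omega(x,t)\le2\|x-y\|+t\Lambda(y)$.

As $t\to0$ we have $\omega(x,t)\to0$, so $J_tx\to x$. Thus $\mathcal L$ is dense. □

**Remark 3.3.** The parameters defining $J_t$ do not depend on the space. If $C$ is bounded, (9) also gives

$$\sup_{x\in C}\|T_i(h)J_tx-J_tx\|\le\frac{Kh\operatorname{diam}C}{t}.$$

As $t\to\infty$, this is a counterpart, for systems in spaces of nontrivial type, of the Shimizu–Takahashi lemma [19] on Cesàro means used in [18].

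## 4. An Application to Generators and Equilibrium Systems

Let $A_i$ be the generator of $T_i$. Denote by $\mathcal D$ the set of $y\in\bigcap_iD(A_i)$ such that

$$T(s)y=y-\sum_{i=1}^ds_iA_iy+o(|s|)\qquad\text{as }s\to0\text{ in }\mathbb R^d_+ . \tag{11}$$

For each $\lambda\in\mathbb R^d_+$, the generator of the semigroup $h\mapsto T(h\lambda)$ equals $\sum_i\lambda_iA_i$ on $\mathcal D$.

**Theorem 4.1.** *Let $X$ have nontrivial type and the Radon–Nikodým property; for example, let $X$ be superreflexive. Then $\mathcal D$ is dense in $C$ for every system. For each $x$ in the dense set $\mathcal L$, the Lipschitz map $u(s)=T(s)x$ satisfies*

$$u(s)\in\mathcal D,\qquad \frac{\partial u}{\partial s_i}(s)+A_iu(s)=0\quad(1\le i\le d)$$

*for almost every $s\in\mathbb R^d_+$.*

*Proof.* A Lipschitz map from an open subset of $\mathbb R^d$ into a space with the Radon–Nikodým property is Fréchet differentiable almost everywhere [4, Chapter 6]. At a point $s$ of differentiability, the identity $u(s+\sigma)=T(\sigma)u(s)$ gives (11) with $y=u(s)$ and $A_iy=-\partial_iu(s)$. Letting $s\to0$ through such points shows that $x\in\overline{\mathcal D}$. Theorem 3.2 completes the proof. □

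We now return to the second average in (2). Let $C$ lie in a Hilbert space $H$, and let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Suppose $F$ is upper semicontinuous on segments in its first variable, and convex and lower semicontinuous in its second. Mixed equilibrium problems with a real-valued convex lower semicontinuous function $\psi$ are included by adding $\psi(y)-\psi(x)$ to $F$.

The resolvent $z=R_rx$ is the point of $C$ satisfying

$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$

It equals $(I+rM)^{-1}x$ for a maximal monotone operator $M$ with $D(M)\subset C$ [2]. For $x\in C$, taking $y=x$ gives $\|z-x\|^2\le-rF(x,z)$. Since $F(x,\cdot)$ has a continuous affine minorant, $R_rx\to x$ as $r\to0$. Hence $\overline{D(M)}=C$, and $M$ generates a nonexpansive semigroup on $C$. The next theorem therefore applies to equilibrium systems whose semigroups commute.

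**Theorem 4.2.** *Let $M_1,\dots,M_k$ be maximal monotone operators in $H$ with $\overline{D(M_i)}=C$, and suppose their semigroups $T_1,\dots,T_k$ commute. Then $\bigcap_iD(M_i)$ is dense in $C$. Moreover, for all $x\in C$ and $t>0$,*

$$\Big(\frac1k\sum_{i=1}^k\Big(I+\frac tnM_i\Big)^{-1}\Big)^nx\ \longrightarrow\ T_1(t/k)\cdots T_k(t/k)x$$

*strongly as $n\to\infty$.*

*Proof.* We use the following facts from [6, Chapters II and III]. The generator $A_i$ is the minimal section of $M_i$, and $D(A_i)=D(M_i)$. For $y\in D(M_i)$, the vector $(y-(I+rM_i)^{-1}y)/r$ has norm at most $\|A_iy\|$ and tends to $A_iy$ as $r\to0$. The first assertion now follows from Theorem 4.1.

For the second, we use the classical consistency argument along strong solutions (compare [14]). Put $W_r=\frac1k\sum_i(I+rM_i)^{-1}$, and let $z\in\mathcal L$. By Theorem 4.1 and Fubini's theorem, for almost every $\sigma\in\mathbb R^k_+$ the curve

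$$w(\theta)=T(\sigma+\theta\mathbf 1/k)z$$

lies in $\mathcal D$ for almost every $\theta\ge0$. The initial points of such curves are dense in $C$. By nonexpansiveness, it suffices to treat $x=w(0)$.

Set $e_r(\theta)=\|W_rw(\theta)-w(\theta+r)\|/r$. By (11) and the facts above, $e_r\le2\Lambda(z)$ and $e_r\to0$ almost everywhere. For $0\le\theta\le r$, telescoping gives

$$\|W_r^nw(\theta)-w(\theta+nr)\|\le r\sum_{j=0}^{n-1}e_r(\theta+jr).$$

Take $r=t/n$ and average over $\theta\in[0,r]$. Since $w$ is $\Lambda(z)$-Lipschitz,

$$\|W_r^nw(0)-w(t)\|\le2\Lambda(z)r+\int_0^te_r(\theta)\,d\theta\longrightarrow0 .\qquad\square$$

## 5. Examples and the Necessity of Type

We begin with a finite-dimensional construction. The map $P$ below, which replaces a fractional value by a nearly $\{0,1\}$-valued function with the same mean, is a discrete variant of Alspach's isometry [1].

**Lemma 5.1.** *For every $m\in\mathbb N$ there are $D(m)\in\mathbb N$ and $\delta(m)>0$ with the following property. In any Banach space containing a $(1+\delta(m))$-isomorphic copy of $\ell^1_{D(m)}$, there are a finite-dimensional compact convex set $B\ni0$ and commuting nonexpansive maps $U,V:B\to B$ such that*

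(i) *$\|U^j0\|\le4$ and $\|V^j0\|\le4$ for $0\le j\le m$;*

(ii) *$\|Uf-Vf\|+\|f\|/m\ge1/2$ for every $f\in B$;*

(iii) *$\|U0\|\le1/m$, and $\|Vz-z\|\le1/m$ for some $z\in B$ with $\|z\|\le3$.*

*Proof.* **Parameters.** Put $N=4m^2$ and $\rho=2^{-1/N}$. Choose $R>1$ so large that

$$\theta:=\rho\,(1+2/\log R)<1 .$$

Let $\eta_k=(3R)^{k-N}/4$ for $1\le k\le N$, and fix an integer $n\ge1/\eta_1$. Write $[a]=\min\{1,\max\{0,a\}\}$.

Give $\Omega_k=\{0,\dots,n-1\}^k$ the uniform probability. Let $Y_k$ be the space of pairs $f=(a,b)$ of real functions on $\Omega_k$, with $\|f\|_1=\int(|a|+|b|)$. We identify $Y_k$ with the elements of $Y_{k+1}$ that do not depend on the last coordinate. Put

$$B_k=\{(a,b)\in Y_k:a,b\ge0,\ a+b\le1\},\qquad \bar f=(b,a),\qquad \mu(f)=\int(a+b).$$

On $B_k$ define

$$\nu(f)=\int\big(\min\{a,1-a\}+\min\{b,1-b\}\big).$$

The function $\nu$ is $1$-Lipschitz, and $\nu(\bar f)=\nu(f)$. Since $a+b\le1$, we have $2\int\min\{a,b\}\le\nu(f)$. Therefore

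$$\|f-\bar f\|_1=2\int|a-b|\ge2\big(\mu(f)-\nu(f)\big). \tag{12}$$

**One layer.** For $f=(a,b)\in B_k$ and $(\xi,j)\in\Omega_{k+1}$, define

$$Pf(\xi,j)=\big([na(\xi)-j],\ [nb(\xi)-(n-1-j)]\big).$$

The two arguments of $[\,\cdot\,]$ have sum at most $1$, so $Pf\in B_{k+1}$.

For $a\in[0,1]$, the numbers $[na-j]$, $0\le j<n$, are nondecreasing in $a$ and have mean $a$. At most one of them lies in $(0,1)$. Also, a $[0,1]$-valued variable with mean $a$ has mean absolute deviation at most $2\min\{a,1-a\}$. It follows that

$$\|Pf-Pg\|_1=\|f-g\|_1,\quad \mu(Pf)=\mu(f),\quad \nu(Pf)\le\frac1n,\quad \|Pf-f\|_1\le2\nu(f). \tag{13}$$

Define $G_k:B_k\to B_{k+1}$ by

$$G_kf=f+\chi_k(f)(Pf-f),\qquad \chi_k(f)=\Big[\frac{\log(\nu(f)/\eta_k)}{\log R}\Big],$$

with $\chi_k(f)=0$ when $\nu(f)=0$. This map preserves $\mu$, and $G_kf=f$ whenever $\nu(f)\le\eta_k$. Since $(1-\chi_k(f))\nu(f)\le R\eta_k$, (13) gives

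$$\nu(G_kf)\le\nu(Pf)+\|G_kf-Pf\|_1\le\frac1n+2R\eta_k\le\eta_{k+1}. \tag{14}$$

To estimate the Lipschitz constant, assume $\nu(f)\le\nu(g)$ and write

$$G_kf-G_kg=(1-\chi_k(g))(f-g)+\chi_k(g)(Pf-Pg)+(\chi_k(f)-\chi_k(g))(Pf-f).$$

The last term vanishes if $\nu(f)=0$. Otherwise its norm is at most

$$\frac{2\nu(f)}{\log R}\log\frac{\nu(g)}{\nu(f)}\le\frac{2(\nu(g)-\nu(f))}{\log R}\le\frac{2\|f-g\|_1}{\log R}.$$

Thus $G_k$ is $(1+2/\log R)$-Lipschitz.

**The two maps.** Give $Y=\bigoplus_{k=1}^NY_k$ the norm

$$\|f\|_Y=\frac1N\sum_{k=1}^N\rho^k\big(\|f_k\|_1+2m|\mu(f_k)|\big).$$

This is a finite sum of absolute values of linear functionals, so $Y$ embeds isometrically in some $\ell^1_{D(m)}$. On $\prod_kB_k$ define

$$Uf=(0,G_1f_1,\dots,G_{N-1}f_{N-1}),\qquad Vf=\overline{Uf},$$

where the bar acts on each layer. Both maps are $\theta$-Lipschitz.

Let $\Sigma g=(0,g_1,\dots,g_{N-1})$. By (14), every $g$ in the range of $U$ or $V$ satisfies $\nu(g_k)\le\eta_k$ for all $k$. Hence $Ug=\Sigma g$ for such $g$, and

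$$UVf=\Sigma\,\overline{Uf}=\overline{\Sigma Uf}=VUf .$$

**The estimates.** Let $e$ have every layer equal to $(1,0)$. The points $U^je$ and $V^je$ have $j$ zero layers, and their other layers are $(1,0)$ or $(0,1)$. For $j\le m$, their distances from $e$ are therefore at most $2+2mj/N\le5/2$.

Let $e'$ have layers alternating between $(1,0)$ and $(0,1)$. Then $\|e'-e\|_Y\le2$. Only the first layers of $Ue-e$ and $Ve'-e'$ are nonzero, so both have norm at most $(1+2m)/N\le3/(4m)$.

Since $\rho^k\ge1/2$, every $f\in\prod_kB_k$ satisfies

$$\frac1N\sum_k|\mu(f_k)-1|\le\frac{\|f-e\|_Y}m .$$

Using (12), (14) and $\eta_{k+1}\le1/4$, we obtain

$$\|Uf-Vf\|_Y\ge\frac1N\sum_{k<N}\Big(\mu(f_k)-\frac14\Big)\ge\frac{3(N-1)}{4N}-\frac{\|f-e\|_Y}m\ge\frac12-\frac{\|f-e\|_Y}m .$$

Choose $\delta(m)\in(0,1/3]$ with $(1+\delta(m))\theta\le1$. Let $\iota$ be a linear embedding of $Y$ into the given space with $\|f\|_Y\le\|\iota f\|\le(1+\delta(m))\|f\|_Y$. Transport $\prod_kB_k$ and the two maps by $f\mapsto\iota(f-e)$. The resulting maps are nonexpansive, and (i)–(iii) hold with $z=\iota(e'-e)$. □

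**Example 5.2.** *For $j\ge1$, let $E_j$ be a Banach space containing a $(1+\delta(4^j))$-isomorphic copy of $\ell^1_{D(4^j)}$. Put*

$$Z=\Big(\bigoplus_{j\ge1}L^2([0,1)^2;E_j)\Big)_{\ell^2}.$$

*There is a system $T_1,T_2$ on a nonempty closed convex set $C\subset Z$ such that $\mathcal L(T_1)$ and $\mathcal L(T_2)$ are both dense in $C$, but $\mathcal L(T_1)\cap\mathcal L(T_2)=\emptyset$.*

*Proof.* Apply Lemma 5.1 in $E_j$ with $m=4^j$, and then apply Lemma 2.5. This gives a system $S_1^{(j)},S_2^{(j)}$ on a set $\widehat B^{(j)}$. On $C_j=2^{-j}\widehat B^{(j)}$, define

$$T_i^{(j)}(h)g=2^{-j}S_i^{(j)}(4^jh)(2^jg).$$

Let $\Lambda_j$ be the functional $\Lambda$ of this rescaled system. Lemmas 5.1(i) and 2.5(2) give

$$\|T_i^{(j)}(h)0\|\le4\cdot2^{-j}\qquad(0\le h\le1). \tag{15}$$

Before rescaling, Lemmas 5.1(ii) and 2.5(1) give $2\Lambda(g)+4^{-j}\|g\|\ge1/2$. After rescaling, this becomes

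$$2\Lambda_j(g)+\|g\|\ge2^{j-1}\qquad(g\in C_j). \tag{16}$$

Let $C=Z\cap\prod_jC_j$. This set is closed and convex, and it contains $0$. Let $T_i(h)$ act coordinatewise. By (15) and Lemma 2.4,

$$\|T_i^{(j)}(h)g_j\|\le\|g_j\|+4(1+h)2^{-j}.$$

Hence $C$ is invariant, and the orbits are continuous by dominated convergence. So $T_1,T_2$ form a system on $C$.

For $g\in C$ we have $\Lambda_j(g_j)\le\Lambda(g)$. By (16), $2\Lambda(g)+\|g\|\ge2^{j-1}$ for every $j$. Thus $\Lambda(g)=\infty$, and the two Lipschitz sets are disjoint.

It remains to prove density. Fix $i\in\{1,2\}$. Lemmas 5.1(iii) and 2.5(3) provide $q_j\in C_j$ with $\|q_j\|\le4\cdot2^{-j}$ whose $T_i^{(j)}$-orbit is $2^{-j}$-Lipschitz.

Each $C_j$ lies in an $L^2$ space with values in a finite-dimensional space, and such a space has type $2$. So $\mathcal L(T_i^{(j)})$ is dense in $C_j$, by Theorem 3.2.

Given $g\in C$, approximate its first $J$ coordinates by points of $\mathcal L(T_i^{(j)})$, and replace the remaining coordinates by $q_j$. The resulting point belongs to $\mathcal L(T_i)$, because the coordinatewise Lipschitz constants are square summable. It can be made arbitrarily close to $g$ by taking $J$ large. □

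**Theorem 5.3.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ has nontrivial type.*

(b) *For every $d$, every system of $d$ semigroups on a nonempty closed convex subset of $L^2([0,1];X)$ has a dense common Lipschitz set.*

(c) *Every system of two semigroups on a nonempty closed convex subset of $L^2([0,1];X)$ has a nonempty common Lipschitz set.*

(d) *There is a constant $K'$ with the following property. For all commuting nonexpansive self-maps $U,V$ of a closed convex set $C\subset X$, all $x\in C$ and all $m\in\mathbb N$, some $y\in C$ satisfies*

$$\|y-x\|+m\|Uy-y\|+m\|Vy-y\|\le K'\max_{0\le k\le m}\max\{\|U^kx-x\|,\|V^kx-x\|\}. \tag{17}$$

*Proof.* Theorem 3.2, applied in $L^2([0,1];X)$, shows that (a) implies (b). Clearly (b) implies (c).

Assume (a), and let $w$ be the maximum on the right of (17). Apply Theorem 3.2 to the system of Lemma 2.5, with $t=m$ and the constant function $x$. The function $g=J_mx$ satisfies

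$$\|g-x\|_2+m\|U\circ g-g\|_2+m\|V\circ g-g\|_2\le2Kw .$$

The $L^1$ norm is at most the $L^2$ norm, so some value $y=g(\xi)$ satisfies (17) with $K'=2K$. Thus (a) implies (d).

Suppose (a) fails. By Lemma 2.1, we may take $E_j=X$ for all $j$ in Example 5.2. Then $Z$ is isometric to $L^2([0,1];X)$, so (c) fails. Lemma 5.1 also applies in $X$ for every $m$. With $x=0$, the left side of (17) is at least $m/2$ for every $y\in B$, while the right side is at most $4K'$. So (d) fails as well. □

**Example 5.4.** *In a separable, reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, there are two commuting nonexpansive semigroups on a nonempty closed convex set $C$ whose generators satisfy*

$$\overline{D(A_1)}=\overline{D(A_2)}=C,\qquad D(A_1)\cap D(A_2)=\emptyset .$$

*Proof.* In Example 5.2 take $E_j=\ell^{p_j}_{D(4^j)}$, with $p_j>1$ so close to $1$ that $D(4^j)^{1-1/p_j}\le1+\delta(4^j)$. Then $Z$ is an $\ell^2$-sum of separable, uniformly convex and uniformly smooth spaces. It is therefore separable, reflexive and strictly convex.

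In a direction with finitely many nonzero coordinates, the squared norm of $Z$ is differentiable uniformly on bounded sets. Such directions are dense, so the norm is uniformly Gâteaux differentiable.

Since $Z$ is reflexive, $D(A_i)$ is a dense subset of $\mathcal L(T_i)$. Example 5.2 gives the conclusion. □

**Remark 5.5.** The set $C$ in Example 5.4 is unbounded. By the recent preprint [15] and Bruck's theorem [7], this is unavoidable: a system on a bounded closed convex subset of a reflexive space has a common fixed point. Our proofs do not use these two results.

The examples require two parameters. They do not decide whether a single nonexpansive semigroup has a densely defined generator in every reflexive space.
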